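# Does Randomization Justify Subtracting a Degree of Freedom? Balance and the Validity of GMM for Quantile Tables

Claude

*Autonomous unpublished manuscript*

*Abstract.* A shift between two samples can be estimated by minimizing the chi-square statistic of a table of pooled quantiles, an instance of the generalized method of moments (GMM). The minimum is then used to test the shift model, with one degree of freedom subtracted. The usual argument for this subtraction needs a smooth density. Is random assignment enough? We show that it is, in large samples and uniformly over all populations, if and only if the two groups are asymptotically equal in size. We also find the exact least favorable law over all allocations, which for a table with $k$ rows is governed by the angle $\pi/k$. The GMM confidence set is not uniformly valid at any allocation, and the critical value that repairs it grows like $3\log k$. Through Gromov's waist inequality, the positive result extends to several parameters in any centrally symmetric design.

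## 1. INTRODUCTION: A RULE AND ITS WARRANT

### 1.1 Valid on What Grounds?

Tukey (1986) wanted the validity of an inference to rest on randomization, with assumptions used only to improve efficiency. Small, Gastwirth, Krieger and Rosenbaum (2006) examined this advice in the two-sample shift problem. They gave the same $4\times2$ tables to a rank method and to the GMM of Hansen (1982). The rank method has an exact randomization distribution. For GMM they gave a limit theory, assuming one fixed density with finite Fisher information, and found by simulation that the limit is approached slowly.

That comparison leaves a question unasked. How much of the validity of GMM survives when the density is taken away and only the randomization remains? In particular, what becomes of the rule of Fisher (1924), that an estimated parameter costs one degree of freedom?

Existing tests of a constant effect avoid this question. Koenker and Xiao (2002) and Chernozhukov and Fernández-Val (2005) assume regular densities. Ding, Feller and Miratrix (2016), following Berger and Boos (1994), obtain a test valid in finite samples by maximizing a randomization $P$-value over the shift, and do not study a fixed critical value. Outside this problem, the rule is known to fail at singular points of a model (Chernoff, 1954; Drton, 2009). It can be repaired when curvature is bounded (Andrews and Mikusheva, 2016), and it survives weak identification in homoskedastic linear instrumental variables models (Guggenberger et al., 2012). Here there is neither a bound on curvature nor linearity. What rescues the rule is a symmetry supplied by the design. Equal sample sizes also rescue the permutation test of equal means (Romano, 1990), but for a different reason, namely that two variances then agree.

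### 1.2 An Example: Two Degrees of Freedom or Three?

In the radiation data of Small et al. there are 16 exposed subjects and 7 controls, and the minimized chi-square is 3.176. Hansen's test refers this to two degrees of freedom, whose 5% point is 5.99. A skeptic might grant only that the minimum cannot exceed the value at the true shift, and so use three degrees of freedom and 7.81.

Those samples are too small for limit theory, but consider a large randomized experiment of the same form. We shall see that with equal groups 5.99 is justified for every population. With groups in the ratio 16 to 7 it is not. The value 6.7 is justified for every population and every ratio.

Section 2 describes the geometry, Section 3 states the results for two groups, and Section 4 treats several treatment factors. Proofs are in the Appendix.

## 2. A TABLE AND ITS PATH

### 2.1 The $k\times2$ Table

There are $N$ subjects whose responses under control are fixed numbers $r_1<\dots<r_N$. We call $r$ the *population*, and assume nothing else about it. Of these subjects, $n$ are chosen at random for treatment, which adds $\Delta$ to the response, and $m=N-n$ are controls. Write $\lambda=n/N$.

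Tied responses may be handled by adding independent continuous noise and conditioning on it. Two independent samples from a continuous shift model reduce to this setting by conditioning on the pooled values with the shift removed. Hence every bound below that holds for all populations also holds uniformly over continuous distributions.

Fix $k\ge3$, and put $q_j=\lceil jN/k\rceil$ and $k_j=q_j-q_{j-1}$. Subtract $\Delta_0$ from the treated responses and rank the results, breaking ties in any way. Let $A_j$ count the treated subjects with ranks in $(q_{j-1},q_j]$. The GMM criterion is

$$G^2_{\Delta_0}=\frac{N(N-1)}{nm}\sum_{j=1}^k\frac{(A_j-\lambda k_j)^2}{k_j},$$

which for $k=4$ is the statistic of Small et al. Define

$$J=\min_{\Delta_0}G^2_{\Delta_0},\qquad L=G^2_\Delta-J,\qquad P_d(c)=\Pr(\chi^2_d>c).$$

The test of fit compares $J$ with $\chi^2_{k-2}$. The confidence set $\{\Delta_0:G^2_{\Delta_0}-J\le c\}$ misses $\Delta$ when $L>c$, and $c$ is customarily taken from $\chi^2_1$.

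### 2.2 What Moves the Table

Let $Q$ be the piecewise linear function with $Q(i)=r_i$, continued with slope one outside $[1,N]$. Suppose $\Delta_0=\Delta-\delta$ with $\delta>0$. The adjusted treated responses are now too high, so treated subjects just below the $j$th cut trade places with controls just above it. A run of $(1-\lambda)s$ subjects holds about as many treated subjects as a run of $\lambda s$ holds controls. The number traded is therefore about $\lambda(1-\lambda)s$, where $s$ solves

$$H_j(s):=Q(q_j+\lambda s)-Q\{q_j-(1-\lambda)s\}=\delta. \tag{1}$$

Each $H_j$ is an increasing homeomorphism of the line. For all real $\delta$ put

$$h_j(\delta)=\omega H_j^{-1}(\delta),\qquad \omega=\{\lambda(1-\lambda)/N\}^{1/2}. \tag{2}$$

Then $h=(h_1,\dots,h_{k-1})$ traces a curve $\Gamma$ through the origin, increasing in every coordinate. Give the space of such vectors the Euclidean norm

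$$\|s\|^2=k\sum_{j=1}^k|s_j-s_{j-1}|^2,\qquad s_0=s_k=0. \tag{3}$$

Lemma A.1 shows that, for every population, $J$ behaves like the squared distance from a standard Normal vector to $\Gamma$.

A smooth density makes $\Gamma$ nearly straight, and one degree of freedom is then lost. In general $\Gamma$ can bend arbitrarily often. But if $\lambda=1/2$, then $H_j$ is an odd function whatever $Q$ may be, so $\Gamma=-\Gamma$. That symmetry turns out to be enough.

## 3. VALIDITY WITH TWO GROUPS

### 3.1 Equal Groups

THEOREM 1. *If $n/N\to1/2$, then for every $c>0$,*

$$\sup_r\Pr(J>c)\to P_{k-2}(c),\qquad \inf_r\Pr(L>c)\to P_1(c).$$

So the test of fit needs no assumption about the population. The confidence set behaves in the opposite way: in the limit, its nominal coverage is the best it can have. Small et al. saw errors in these same two directions in their simulation. Theirs are finite-sample errors at smooth distributions, which Theorem 1 does not quantify.

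### 3.2 Unequal Groups

For $0\le\phi<\pi/2$ define, with independent chi-squares and $\chi^2_0=0$,

$$T_\phi(c)=P_{k-2}(c)+\frac1\pi\int_0^\phi\Bigl\{P_{k-1}(c)-\Pr(\chi^2_{k-3}+\chi^2_2\cos^2\psi>c)\Bigr\}\,d\psi. \tag{4}$$

This is strictly increasing in $\phi$. It is the tail probability of the squared distance from a standard Normal vector to two rays that leave the origin at an angle $\pi-2\phi$. Let $\underline\alpha(c)$ and $\overline\alpha(c)$ be the lower and upper limits of $\sup_r\Pr(J>c)$ as $N\to\infty$.

THEOREM 2. *Let $n/N\to\lambda\in(0,1)$ with $\lambda\ne1/2$, and define*

$$\tan\phi=|2\lambda-1|\cot\frac{\pi}{2k},\qquad \phi^*=\frac\pi2-\frac{\pi}{2k}.$$

(i) *For every $c>0$,*

$$P_{k-2}(c)<T_\phi(c)\le\underline\alpha(c)\le\overline\alpha(c)\le T_{\phi^*}(c).$$

(ii) *As $c\to\infty$, both $\underline\alpha(c)$ and $\overline\alpha(c)$ are asymptotic to $(\phi/\pi)P_{k-1}(c)$.*

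(iii) *Given $c,\eta>0$, there is one fixed continuous distribution $F$ such that, for independent samples from $F$ and its shift, $\liminf\Pr(J>c)\ge T_{\phi^*}(c)-\eta$ for all sufficiently small $\lambda$.*

Since $\phi\to\phi^*$ as $\lambda\to0$ or $1$, the function $T_{\phi^*}$ is the exact worst case over all allocations. Its two rays meet at the angle $\pi/k$. Also $T_{\phi^*}<(P_{k-2}+P_{k-1})/2$, so half a degree of freedom may always be subtracted, in the sense of an equal mixture. By (ii), any fixed imbalance makes the ratio of actual to nominal size unbounded as the nominal level tends to zero.

The populations behind the lower bound are simple. Near each cut they are evenly spaced on either side, but much denser on one side than on the other, and the dense side alternates from cut to cut. Table 1 gives values for quartiles.

TABLE 1
*Limiting size of the nominal 5% test of fit at these populations, $k=4$*

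| Ratio of group sizes | 1:1 | 2:1 | 16:7 | 3:1 | 9:1 | Limit |
|---|---|---|---|---|---|---|
| $\phi$, in degrees | 0 | 38.8 | 43.4 | 50.4 | 62.6 | 67.5 |
| $T_\phi(5.99)$, in percent | 5.0 | 5.5 | 5.7 | 6.0 | 6.6 | 6.9 |

Summary: the first and last entries are exact worst cases, and $T_{\phi^*}(6.7)<0.05$.

### 3.3 Confidence Sets

Balance does not protect the confidence set, and its failure is larger.

THEOREM 3. *Let $n/N\to\lambda\in(0,1)$, and let $Z_1,\dots,Z_k$ be independent standard Normal variables.*

(i) *For every $c>0$,*

$$\liminf_N\sup_r\Pr(L>c)\ge\Pr\Bigl\{\max_{2\le j\le k}(Z_j-Z_1)^2/2>c\Bigr\}.$$

(ii) *Fix $0<\alpha<1$, and let $c_k$ be the infimum of those $c$ for which $\limsup_N\sup_r\Pr(L>c)\le\alpha$. Then $c_k/\log k\to3$ as $k\to\infty$.*

The bound in (i) is the error rate of Dunnett's (1955) many-to-one comparisons made without correction. With quartiles, the nominal 95% set has limiting worst-case coverage of at most 87.5%. By (ii), no critical value serves for all $k$. Yet the value needed is far below the one, of order $k$, that follows from $L\le G^2_\Delta$.

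## 4. SEVERAL TREATMENT FACTORS

Now assign the subjects at random to $K$ arms in proportions $\lambda_a>0$. Arm $a$ receives a dose vector $x_a\in\mathbb R^p$, which adds $x_a^T\beta$ to the response. Standardize the doses so that

$$\sum_a\lambda_ax_a=0,\qquad\sum_a\lambda_ax_ax_a^T=I.$$

For a hypothesized $\beta_0$, remove the hypothesized effects and rank the results. Let $B_j$ be the total dose of the subjects with ranks in $(q_{j-1},q_j]$. The GMM criterion is

$$G^2_{\beta_0}=\frac{N-1}{N}\sum_{j=1}^k\frac{|B_j|^2}{k_j},$$

with $p(k-1)$ moment conditions and $p$ parameters. Define $J$ and $L$ as before. Section 2.1 is the case $p=1$, with doses $(m/n)^{1/2}$ and $-(n/m)^{1/2}$.

Call the design *centrally symmetric* if each dose vector is used as often as its negative. Examples include equally replicated two-level factorials with a main-effects model, fold-over designs, and equally spaced, equally replicated doses with a linear model.

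THEOREM 4. *In a fixed centrally symmetric design, for every $c>0$,*

$$\sup_r\Pr(J>c)\to P_{p(k-2)}(c),\qquad\inf_r\Pr(L>c)\to P_p(c).$$

Thus all $p$ degrees of freedom may be subtracted on the strength of randomization alone.

## 5. SUMMARY: WHAT DOES RANDOMIZATION WARRANT?

The two uses of the GMM criterion fare differently by Tukey's standard. The test of fit meets it with equal groups, and in any centrally symmetric design. With two unequal groups it can be repaired by a small, sharp change in the critical value. The customary confidence set fails the standard at every allocation. This supports a suggestion of Small et al., that estimating the shift and testing the model be kept apart: one can invert a rank test for the first task and use $J$ for the second.

The results are uniform over populations but asymptotic in $N$, and three matters remain open. At a fixed unequal allocation and a fixed level, we have bounded the worst-case size but not determined it. Under independent sampling, as opposed to a fixed population, we have shown failure of the test only for sufficiently unequal groups. Finally, three or more equal arms, each with its own shift, do not form a centrally symmetric design, so Theorem 4 does not cover them.

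## APPENDIX: LARGE SAMPLE THEORY FOR ARBITRARY POPULATIONS

### A.1 Reduction to a Normal Problem

We use the setting of Section 4 without assuming symmetry. The $\lambda_a$ may vary with $N$, provided $\lambda_a^2\ge\kappa$ for a fixed $\kappa>0$. Equip $(\mathbb R^p)^{k-1}$ with the norm (3). Cauchy–Schwarz gives

$$2\max_j|s_j|\le\|s\|\le2k\max_j|s_j|. \tag{5}$$

Let $U$ be standard Normal for this norm. For a set $\Gamma$ containing $0$, write

$$J(\Gamma)=\inf_{g\in\Gamma}\|U-g\|^2,\qquad L(\Gamma)=\|U\|^2-J(\Gamma)=\sup_{g\in\Gamma}\{2\langle U,g\rangle-\|g\|^2\}.$$

Let $X_i$ be the dose of subject $i$, and put $t=\beta-\beta_0$, so that the adjusted responses are $r_i+X_i^Tt$. Let $S_j(t)$ be $N^{-1/2}$ times the total dose of the subjects ranked above $q_j$. Then $G^2_{\beta_0}=\{1+O(1/N)\}\|S(t)\|^2$, uniformly in $t$.

Let $R=Q^{-1}$. Define $\xi_j(t)$ by $\sum_a\lambda_aR(\xi_j-x_a^Tt)=q_j$, and put

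$$d_{aj}(t)=R(\xi_j-x_a^Tt)-q_j,\qquad h_j(t)=-N^{-1/2}\sum_a\lambda_ax_ad_{aj}(t).$$

These functions are continuous, $h(0)=0$, and $\sum_a\lambda_ad_{aj}=0$. Write $\Gamma_N=h(\mathbb R^p)$.

With two groups, write $d_{1j}=-(1-\lambda)s$ for the treated arm and $d_{2j}=\lambda s$ for the controls. Then $H_j(s)=(x_1-x_2)t=\delta$ and $h_j=\omega s$. So $\Gamma_N$ is the curve defined by (1) and (2).

LEMMA A.1. *For any sequence of populations, the experiments and $U$ can be defined on one probability space so that $J-J(\Gamma_N)\to0$ and $L-L(\Gamma_N)\to0$ in probability.*

PROOF. The law of $S(0)$ does not involve $r$. By the finite population central limit theorem it tends to that of a Brownian bridge at the points $j/k$, which is the law of $U$. We may therefore take $-S(0)\to U$ in probability. Since distance to a set is 1-Lipschitz, it suffices to show that

$$\inf_t\|S(t)\|-\inf_t\|S(0)+h(t)\|\to0\quad\text{in probability}. \tag{6}$$

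Put $D_j=N^{-1/2}\max_a|d_{aj}|$. Because $d_{aj}$ is a decreasing function of $x_a^Tt$,

$$N^{1/2}t^Th_j=\sum_{a<b}\lambda_a\lambda_b\,|x_a^Tt-x_b^Tt|\,|d_{aj}-d_{bj}|.$$

Keep only the term for the two arms with extreme values of $x_a^Tt$. Those values differ by at least $|t|$, and the corresponding $d$'s differ by at least $\max_a|d_{aj}|$. Together with Cauchy–Schwarz, this gives, for $t\neq0$,

$$\kappa D_j\le t^Th_j/|t|\le|h_j|\le D_j. \tag{7}$$

Fix $M$, and first consider $t$ with $\|h(t)\|\le M$. Then $|d_{aj}|\le MN^{1/2}/\kappa$. Let $C_a(y)$ count the subjects $i\le y$ in arm $a$. Apply Hoeffding's (1963) inequality for sampling without replacement to each run of $O(N^{1/2})$ subjects adjacent to a cut. With probability tending to one, for all $a$ and $j$,

$$|C_a(q_j+d)-C_a(q_j)-\lambda_ad|\le N^{1/3}\quad\text{whenever }|d|\le MN^{1/2}/\kappa. \tag{8}$$

This event does not involve $r$, and we work on it.

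Exactly $C_a(q_j+d_{aj})$ subjects in arm $a$ have adjusted response at most $\xi_j$. By (8), these counts total $q_j+O(N^{1/3})$. These subjects and the $q_j$ lowest-ranked subjects form nested sets. So the number from arm $a$ among the $q_j$ lowest is $C_a(q_j)+\lambda_ad_{aj}+O(N^{1/3})$. Since the total dose is zero,

$$\sup_{\|h(t)\|\le M}\|S(t)-S(0)-h(t)\|=O(N^{-1/6}). \tag{9}$$

Next suppose $\|h(t)\|>M$. Choose $\tau\in(0,1)$ with $\|h(\tau t)\|=M$, and then $j$ with $|h_j(\tau t)|\ge M/(2k)$. The subjects ranked above $q_j$ at $\tau t$ maximize the sum of $r_i+\tau X_i^Tt$ over sets of their size, and likewise at $t$. Adding the two resulting inequalities gives $t^TS_j(t)\ge t^TS_j(\tau t)$. By (5), (7) and (9),

$$\|S(t)\|\ge2t^TS_j(\tau t)/|t|\ge\kappa M/k-\|S(0)\|-o(1).$$

Hence, if $\|S(0)\|\le\kappa M/(3k)$ and $N$ is large, such $t$ affect neither infimum in (6). Apply (9), and let $M\to\infty$. $\square$

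The lemma applies to a nearly extremal population chosen for each $N$, and the bounds we seek are continuous in $c$. It therefore suffices to study $J(\Gamma_N)$ and $L(\Gamma_N)$.

### A.2 Angles and Caps

In Sections A.2–A.4 there are two groups, and inequalities between vectors are coordinatewise. Put $\gamma=\max(\lambda,1-\lambda)/\min(\lambda,1-\lambda)$, so that $(\gamma-1)/(\gamma+1)=|2\lambda-1|$. For $s\ge0$, both $H_j(s)$ and $-H_j(-s)$ are increments of $Q$ over intervals containing $q_j$. Each interval lies inside the other one taken at $\gamma s$. Consequently,

$$0\le h(\delta)\le-\gamma h(-\delta)\le\gamma^2h(\delta)\qquad(\delta\ge0). \tag{10}$$

Part (a) of the next lemma is the known maximal angle of the Schur cone (Gourion and Seeger, 2010). We include a proof.

LEMMA A.2. *Let $a,b\ge0$ be nonzero.*

(a) *The angle between $a$ and $b$ is at most $2\phi^*$.*

(b) *If $a\le\gamma b$ and $b\le\gamma a$, the angle is at most $2\phi$, where $\tan\phi=\frac{\gamma-1}{\gamma+1}\cot\frac{\pi}{2k}$. Moreover, the ratio of their norms is at most $\Lambda=1+(\gamma-1)\cot\frac\pi{2k}$.*

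(c) *Let $v_j=\sin(j\pi/k)$, and let $v_o$ and $v_e$ retain its odd and even coordinates, respectively. The pair $v_o,v_e$ attains the bound in (a), and the pair $\gamma v_o+v_e$, $v_o+\gamma v_e$ attains the angle in (b).*

PROOF. We have $\|s\|^2=ks^T(2I-\mathbf B)s$, where $\mathbf B$ is the adjacency matrix of a path with $k-1$ vertices. Its eigenvalues are $2\cos(l\pi/k)$ for $1\le l<k$. If $|e_j|\le s_j$ for all $j$, then

$$\|e\|^2\le ks^T(2I+\mathbf B)s\le\cot^2(\pi/2k)\,\|s\|^2. \tag{11}$$

For unit vectors $a,b$, the tangent of half their angle is $\|a-b\|/\|a+b\|$. So (11) gives (a).

For (b), apply (11) to $|a_j-b_j|\le(\gamma-1)b_j$, and to the same inequality with $a$ and $b$ exchanged, to bound the ratio of norms. For the angle we may assume $\gamma>1$. Write $a=\gamma x+y$ and $b=x+\gamma y$, where $x,y\ge0$. If $x$ and $y$ are linearly dependent, the angle is zero. Otherwise let $\psi\le2\phi^*$ be the angle between $x$ and $y$. Then

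$$\langle a,b\rangle\ge\|x\|\|y\|\{2\gamma+(\gamma^2+1)\cos\psi\},$$

with equality when $\|x\|=\|y\|$. The parallelogram spanned by $a$ and $b$ has area $(\gamma^2-1)\|x\|\|y\|\sin\psi$. Dividing, the cotangent of their angle is at least $(1-z^2)/(2z)$, where $z=\frac{\gamma-1}{\gamma+1}\tan(\psi/2)$. The angle is thus at most $2\arctan z\le2\phi$.

For (c), $\mathbf Bv_o=2\cos(\pi/k)v_e$ and $\mathbf Bv_e=2\cos(\pi/k)v_o$. Symmetry of $\mathbf B$ gives $v_o^Tv_o=v_e^Tv_e$. Hence $\|v_o\|=\|v_e\|$, and their angle has cosine $-\cos(\pi/k)$. Equality then holds throughout the preceding paragraph. $\square$

Let $W_\phi$ be a union of two rays from the origin meeting at the angle $\pi-2\phi$. Project $U$ on a plane containing them, and let $\vartheta$ be the angle from the projection to the nearer ray. Then $J(W_\phi)$ has the law of $\chi^2_{k-3}+\chi^2_2\sin^2\min(\vartheta,\pi/2)$. The density of $\vartheta$ is $1/\pi$ on $(0,\pi/2-\phi)$ plus $1/\pi$ on $(0,\pi/2+\phi)$. Subtracting the case $\phi=0$ gives

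$$\Pr\{J(W_\phi)>c\}=T_\phi(c),\qquad\Pr\{L(W_\phi)=0\}=\phi/\pi.$$

The next argument slices the space into spheres, a device also used by Akopyan and Karasev (2020, Theorem 4.2).

LEMMA A.3. *Suppose that for each $u>0$ the set $\Gamma$ contains points $a$ and $-b$ such that $\|a\|\|b\|=u^2$, $\|a\|+\|b\|\le2\mu u$, and the angle between $a$ and $b$ is at most $2\phi$. Then, conditionally on $\|U\|$, $L(\Gamma)$ is stochastically at least $L(W_\phi)/\mu^2$. In particular, $J(\Gamma)$ is stochastically at most $\|U\|^2-L(W_\phi)/\mu^2$.*

PROOF. The inequality $2\langle U,a\rangle-\|a\|^2\ge u^2$ is equivalent to $\langle U,a\rangle/\|a\|\ge(\|a\|+\|b\|)/2$, and similarly for $-b$. Thus $L(\Gamma)\ge u^2$ on the union of two half-spaces at distance $\mu u$ from the origin, whose normals make an angle of at least $\pi-2\phi$. The event $L(W_\phi)\ge\mu^2u^2$ is such a union with angle exactly $\pi-2\phi$.

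Condition on $\|U\|$ and on the length of the projection of $U$ on the plane of the normals. The half-spaces become two arcs of equal length on a circle carrying the uniform law. The length of their union is nondecreasing in the angle between their centers. $\square$

### A.3 Proofs of Theorems 1 and 2

The curve $\Gamma_N$ is continuous and unbounded in both directions, so Lemma A.3 can be applied in two ways.

First, choose $a=h(\delta)$ and $b=-h(-\delta')$, with $\delta,\delta'>0$, both of norm $u$. By Lemma A.2(a), the hypothesis holds with $\mu=1$ and the angle $\phi^*$. This gives $\overline\alpha(c)\le T_{\phi^*}(c)$.

Second, choose a single $\delta>0$ with $\|h(\delta)\|\|h(-\delta)\|=u^2$. By (10) and Lemma A.2(b), the hypothesis holds with $\mu=\Lambda^{1/2}$ and the angle $\phi$.

If $n/N\to1/2$, then $\mu\to1$ and $\phi\to0$. The comparison variables tend in law to $L(W_0)\sim\chi^2_1$ and $J(W_0)\sim\chi^2_{k-2}$. The population $r_i=i$ makes $\Gamma_N$ a line and attains these laws. This proves Theorem 1.

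For the lower bound in Theorem 2(i), set the spacings $r_{i+1}-r_i$ equal to $1/v_j$ for $\lfloor N/(3k)\rfloor$ steps to the right of $q_j$ when $j$ is odd, and to the left of $q_j$ when $j$ is even. Set all other spacings equal to $1/N$. By (1), on any bounded set $\Gamma_N$ eventually consists of two rays. Their directions tend to those of

$$\frac{v_o}{\lambda}+\frac{v_e}{1-\lambda}\qquad\text{and}\qquad-\Bigl(\frac{v_o}{1-\lambda}+\frac{v_e}{\lambda}\Bigr).$$

By Lemma A.2(c), $J(\Gamma_N)$ tends in law to $J(W_\phi)$. This completes (i).

For (ii), write $L(W_\phi)=\|U\|^2V$, where $V\in[0,1]$ is independent of $\|U\|$ and $\Pr(V=0)=\phi/\pi$. The second application of Lemma A.3 gives, for a finite $\mu>1$,

$$T_\phi(c)\le\underline\alpha(c)\le\overline\alpha(c)\le E\,P_{k-1}\{c/(1-V/\mu^2)\}.$$

The left side equals $E\,P_{k-1}\{c/(1-V)\}$. Divide by $P_{k-1}(c)$ and let $c\to\infty$. By dominated convergence, both ends tend to $\Pr(V=0)$.

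For (iii), take positive vectors $a,b$ near $v_o,v_e$. Let $F^{-1}$ have slope $1/a_j$ to the left of $j/k$ and slope $1/b_j$ to the right, for a distance $2/(5k)$ on each side. Uniform order statistics are uniformly within $O_p(N^{-1/2})$ of their means. So, for $0\le s\le N/(3k)$,

$$H_j(s)=\frac sN\Bigl(\frac\lambda{b_j}+\frac{1-\lambda}{a_j}\Bigr)+O_p(N^{-1/2}),$$

with an error bound free of $s$ and $\lambda$. The same holds for $-H_j(-s)$, with $a$ and $b$ exchanged. By (2), on bounded sets $\Gamma_N$ is within $O_p(\lambda^{1/2})$, in Hausdorff distance, of two rays whose directions tend to those of $a$ and $-b$ as $\lambda\to0$. Apply Lemma A.1 conditionally on the pooled sample. Then let $N\to\infty$, $\lambda\to0$ and $(a,b)\to(v_o,v_e)$, in that order. $\square$

### A.4 Proof of Theorem 3

LEMMA A.4. *For any finite chain $0\le g^1\le\dots\le g^M$, there are populations for which the distance from each of $\pm g^l$ to $\Gamma_N$ tends to zero.*

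PROOF. By perturbation and a diagonal argument, we may assume all the inequalities are strict in every coordinate. Let $\zeta_j$ be an odd increasing homeomorphism of the line with $\zeta_j(g_j^l)=l$. Put $\bar\lambda=\max(\lambda,1-\lambda)$ and $B=\log N$. Choose a population with

$$r_{q_j+y}-r_{q_j}=\sinh\{B\zeta_j(\omega y/\bar\lambda)\}\quad\text{for integers }|y|\le N/(3k).$$

For $|s|\le N/(3k)-1$, the function $H_j$ is odd. For $s\ge2$ in this range,

$$\sinh\{B\zeta_j(\omega s-2\omega)\}\le H_j(s)\le2\sinh\{B\zeta_j(\omega s+2\omega)\}.$$

Since $B\to\infty$ and $\omega\to0$, it follows that $h_j\{\pm\sinh(Bl)\}\to\pm g^l_j$. $\square$

By (3), we may represent $\langle U,g\rangle$ as $k^{1/2}\sum_j(g_j-g_{j-1})Z_j$.

For (i), let $g^l$ have its first $l$ coordinates equal to $\{c/(2k)\}^{1/2}$ and the rest zero, for $1\le l<k$. Then $\|g^l\|^2=c$ and $\langle U,g^l\rangle=(c/2)^{1/2}(Z_1-Z_{l+1})$. So $2|\langle U,g^l\rangle|-\|g^l\|^2>c$ exactly when $(Z_1-Z_{l+1})^2/2>c$. Lemma A.4 gives (i).

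*Upper bound in* (ii). We bound a supremum through the length of the curve, in the tradition of Hotelling (1939) and Naiman (1986). Each half of $\Gamma_N$ is monotone, hence rectifiable. Parametrize it by arc length as $g(s)$, with $g(0)=0$. Each coordinate vector has norm $(2k)^{1/2}$, so monotonicity and (5) give

$$s\le(2k)^{1/2}\sum_j|g_j(s)|\le k^{3/2}\|g(s)\|.$$

Fix $0<\tau<1$, and put $Y(s)=\exp\{\tau\langle U,g\rangle-\tau\|g\|^2/2\}$. Then $Y'=\tau Y\langle U-g,g'\rangle$ almost everywhere. Tilting the law of $U$ by $Y$ moves its mean to $\tau g$. Hence, with $C_\tau$ depending only on $\tau$,

$$E|Y'(s)|\le(1+\|g\|)e^{-\tau(1-\tau)\|g\|^2/2}\le C_\tau e^{-\|g\|}\le C_\tau\exp(-sk^{-3/2}).$$

Integrating over both halves gives $E\exp\{\tau L(\Gamma_N)/2\}\le1+2C_\tau k^{3/2}$. By Markov's inequality, $c_k\le(3/\tau)\log k+O(1)$. Let $\tau\to1$.

*Lower bound in* (ii). We build a chain of $k^{3/2-o(1)}$ nearly orthogonal points. Fix an integer $\ell\ge2$. Put $b=\lfloor k/(\ell+2)\rfloor$ and $u^2=3(1-1/\ell)\log k$. In $\mathbb R^k$, let $e_i$ be the coordinate vectors, let $f$ be the average of the first $b$ of them, and let $f'$ be the average of the last $b$. For integers $1\le y\le k^{1/2}/\log k$ and $1\le z\le b/2$, let $g^{yz}$ be the vector of partial sums of

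$$\frac{u}{(k\ell)^{1/2}}\Bigl\{y\ell f+\sum_{i=1}^\ell e_{ib+iy+z}-(y+1)\ell f'\Bigr\}. \tag{12}$$

The entries of (12) sum to zero. For large $k$, the index $ib+iy+z$ lies in $(ib,(i+1)b]$.

The partial sums of the expression in braces equal $y\ell j/b$ for $j\le b$ and $(y+1)\ell(k-j)/b$ for $j\ge k-b$. In between, they lie in $[y\ell,(y+1)\ell]$ and increase as $z$ decreases. So the $g^{yz}$ form a chain, ordered by increasing $y$ and then by decreasing $z$.

Since $y^2/b\to0$ uniformly, we have, uniformly in $y$ and $z$,

$$\|g^{yz}\|^2=u^2\{1+o(1)\},\qquad\langle U,g^{yz}\rangle=u\{Z_{yz}^*+o_p(1)\},$$

where $Z^*_{yz}=\ell^{-1/2}\sum_{i=1}^\ell Z_{ib+iy+z}$. For distinct pairs, $iy+z=iy'+z'$ has at most one solution $i$. The $Z^*_{yz}$ are therefore standard Normal variables with correlations at most $1/\ell$, and there are $k^{3/2-o(1)}$ of them. Slepian's (1962) comparison with equicorrelated variables gives $\max Z^*_{yz}\ge u\{1-o_p(1)\}$. Thus

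$$\max_{y,z}\{2\langle U,g^{yz}\rangle-\|g^{yz}\|^2\}\ge u^2\{1-o_p(1)\}.$$

Lemma A.4, applied for each fixed $k$, yields $\liminf c_k/\log k\ge3(1-1/\ell)$. Let $\ell\to\infty$. $\square$

### A.5 Proof of Theorem 4

We use the following version, for odd maps, of the waist inequality of Gromov (2003).

THEOREM A.5 (Akopyan and Karasev, 2020, Theorem 4.1). *Let $f:\mathbb S^d\to\mathbb R^e$ be odd and continuous, with $e\le d$. For every $\theta>0$, the $\theta$-neighborhood of $f^{-1}(0)$ has volume at least that of the $\theta$-neighborhood of a great subsphere $\mathbb S^{d-e}$.*

In a centrally symmetric design, $\xi_j(-t)=\xi_j(t)$, and hence $h(-t)=-h(t)$.

We next show that $h_1$ is a homeomorphism of $\mathbb R^p$. Write $\eta_a=\xi_1(t)-x_a^Tt$, and define $\eta_a'$ similarly from $t'$. Then

$$N^{1/2}(t-t')^T\{h_1(t)-h_1(t')\}=\sum_a\lambda_a(\eta_a-\eta_a')\{R(\eta_a)-R(\eta_a')\}.$$

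The right side is positive unless $\eta_a=\eta_a'$ for all $a$. Since $t=-\sum_a\lambda_ax_a\eta_a$, this makes $h_1$ injective. If $h_1(t)$ is bounded, then (7) bounds the $d_{a1}$, hence the $\eta_a$, and hence $t$. So $h_1$ is continuous, injective and proper, and invariance of domain makes it a homeomorphism.

It follows that $\Gamma_N$ is the zero set of the odd continuous map

$$f(s)=\bigl(s_j-h_j\{h_1^{-1}(s_1)\}\bigr)_{j=2}^{k-1}\in\mathbb R^{p(k-2)}.$$

Condition on $\|U\|=\rho$, and fix $0<u<\rho$. Then $L(\Gamma_N)\ge u^2$ whenever $U$ is within the angle $\arccos(u/\rho)$ of a point of $\Gamma_N$ of norm $u$. Apply Theorem A.5 to $f$ on the sphere of radius $u$. The conditional probability of this event is at least its value for a $p$-dimensional subspace $E$, and that value is exactly the conditional probability that $L(E)\ge u^2$.

Thus $L(\Gamma_N)$ is conditionally stochastically at least $L(E)$, and $J(\Gamma_N)$ is conditionally stochastically at most $J(E)$. Unconditionally, $L(E)\sim\chi^2_p$ and $J(E)\sim\chi^2_{p(k-2)}$. Finally, the population $r_i=i$ gives $h_j(t)=N^{-1/2}t$, so that $\Gamma_N$ is a $p$-dimensional subspace and both bounds are attained. $\square$
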